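# COMPLEXITY OF BEZOUT'S THEOREM: PROBABILITY OF SUCCESS BY COUNTING INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shub and Smale bounded the number of parallel projective Newton steps in which a linear homotopy finds, with prescribed probability, all the zeros of a random complex polynomial system. We give a short self-contained proof of their bound. It uses a second order Taylor estimate, a tail bound for one random system, and a count of the intervals that are too long to cross in one step. As in their theorem, the start system is only shown to exist, and its zeros are taken as given.

## 1. Introduction.

### 1A. The Theorem of Shub and Smale.

Fix positive degrees $d=(d_1,\dots,d_n)$, and let $\mathcal H_{(d)}$ consist of the maps $f:\mathbb C^{n+1}\to\mathbb C^n$ whose $i$-th component is a form of degree $d_i$. Put

$$D=\max_i d_i,\qquad \mathcal D=\prod_i d_i,\qquad N=\dim\mathcal H_{(d)},\qquad M=D^3\mathcal D\,n^3N^2 .$$

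We use Weyl's unitarily invariant inner product on $\mathcal H_{(d)}$. The unit sphere $S$ and the projective space $\mathcal P(\mathcal H_{(d)})$ carry the uniform probability measures.

Let $g\in S$ be a start system whose zeros are given. Represent an input from $\mathcal P(\mathcal H_{(d)})$ by $f\in S$ with $\langle f,g\rangle\ge0$, and set $f_t=tf+(1-t)g$. Projective Newton's method for a system $h$ is the map

$$\mathcal N_h(x)=x-\big(h'(x)|_{x^\perp}\big)^{-1}h(x),\qquad x\in\mathbb P^n=\mathcal P(\mathbb C^{n+1}).$$

Given a subdivision $0=t_0<\dots<t_k=1$, the algorithm applies $\mathcal N_{f_{t_1}},\dots,\mathcal N_{f_{t_k}}$ in turn to each zero of $g$. This counts as $k$ parallel steps. It *succeeds* if $f$ has $\mathcal D$ zeros and the output consists of one approximate zero for each of them.

**Theorem A.** *(a) For each $d$ there is a $g\in S$ with the following property. For every $0<\sigma<1$, with probability at least $\sigma$, the algorithm succeeds in at most*

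$$\frac{800\sqrt M}{1-\sigma}$$

*steps. The subdivision is computed during the run by the halving rule of section 4.*

*(b) For each $d$, each $0<\sigma<1$ and each integer $k\ge 40000M/(1-\sigma)$, there is a $g\in S$, depending on $d$ and $k$, for which $k$ equal steps succeed with probability at least $\sigma$.*

**Remarks.** (1) The main theorem of Bez IV (we write Bez I, II, IV for the Shub–Smale references) asserts that

$$(*)\qquad \frac{cD^3\mathcal D\,n^2(n+1)(N-1)(N-2)}{1-\sigma}$$

steps suffice. Leave aside the case $n=d_1=1$, where $(*)$ vanishes. Then $M\ge144$ and $N^2\le\frac92(N-1)(N-2)$. So part (a) gives $(*)$ with $c=300$ and with $g$ depending only on $d$. For $n=1$ the numerators in (a) and (b) have order $D^3$ and $D^6$.

(2) Let $d_P$ be the metric on $\mathbb P^n$ given by the sine of the angle. We call $x_0$ an *approximate zero* of $h$, with associated zero $\zeta$, if the iterates $x_m=\mathcal N_h^m(x_0)$ are all defined and

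$$d_P(x_{m+1},x_m)\le 2^{1-2^m}d_P(x_1,x_0),\qquad d_P(x_m,\zeta)\le 2^{1-2^m}d_P(x_0,\zeta).$$

Thus we require, in projective form, both kinds of convergence considered in Bez IV.

(3) Part (b) gives $(*)$, with a larger $c$, for equal steps. There $g$ is chosen after $\sigma$, as it is in the averaging argument of Bez IV. A further argument, not needed for Theorem A, makes $g$ independent of $\sigma$ for equal steps as well.

**Theorem B.** *For each $d$ there is a $g\in S$ such that, for every $k\ge 1$, the algorithm with $k$ equal steps succeeds with probability at least $1-10^7M/k$. Here $f$ is uniform on $S$, with no condition on $\langle f,g\rangle$.*

### 1B. Earlier Proofs.

The proof in Bez IV rests on the main theorems of Bez I and Bez II, a perturbation theorem for the condition number $\mu$, and integral geometry on the space of great circles.

The simplest later route to $(*)$ that we know applies Markov's inequality to a theorem of Beltrán–Pardo [2011]; see Theorem 17 of Beltrán–Shub [2012]. That theorem bounds the mean number of steps, summed over all the paths, by $O(D^{3/2}nN\mathcal D)$. The route has three parts.

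- The number of steps is bounded by an integral of $\mu^2$ along a lifted path (Shub [2009], Bürgisser–Cucker [2011]). This needs the projective $\gamma$-theorem, the higher derivative estimate, and a Lipschitz estimate for $\mu$.
- The mean of $\mu^2$ is computed by the coarea formula on the solution variety.
- The path integral is averaged over arcs of great circles.

Armentano et al. [2016] give a compact account of the last two parts.

The proof of Theorem A looks only at the points of the subdivision. It lifts no path and integrates along none. One estimate, using two derivatives, says when an interval can be crossed in a single step (section 2). An interval of length $\ell$ fails this test with probability $O(M\ell^2)$ (sections 3 and 4). Summing over $k$ equal intervals gives (b), and summing over all dyadic intervals gives (a).

The gain is in the proof. A bound of the order in (a) also follows by combining Shub [2009] with Bez II, and for total work the Beltrán–Pardo bound is better than ours.

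The individual devices have earlier sources. Section 2 is a projective Newton–Kantorovich argument (see Ferreira–Svaiter [2012]), with a fixed point test of the kind used in certified tracking (see Lee [2025]). Proposition 2 is Theorem C of Bez II up to a constant. We reprove it from the Kac–Rice formula (see Azaïs–Wschebor [2009]), normalized by Bezout's theorem as in Armentano et al. [2016], and from distances between rows as in Rudelson–Vershynin [2008]. The uniform distribution of $f_t/\|f_t\|$ for random $g$ is used in the works above. Estimating the size of a subdivision from local data is familiar from Burr [2013] and Cucker–Ergür–Tonelli-Cueto [2019].

Besides calculus and measure theory, we assume Brouwer's fixed point theorem, Sard's theorem, and the following (see Fulton [1984], §§8.4 and 12.3). A zero $\zeta$ of $h$ is *nondegenerate* if $h'(\zeta)$ has rank $n$.

**Bezout's Theorem.** *The zero set of $h\in\mathcal H_{(d)}$ in $\mathbb P^n$ is nonempty and has at most $\mathcal D$ irreducible components. If all the zeros are nondegenerate, there are exactly $\mathcal D$ of them.*

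In particular, a system with $\mathcal D$ nondegenerate zeros has no other zeros.

## 2. One Newton Step.

Write $h_i(z)=T_i(z,\dots,z)$ with $T_i$ a symmetric tensor. Weyl's norm $\|h\|$ is the Euclidean norm of the list of all entries of the $T_i$. Put

$$\hat h=(d_1^{-1/2}h_1,\dots,d_n^{-1/2}h_n),\qquad L=D^{3/2}.$$

The systems $h$ and $\hat h$ have the same zeros and the same Newton map. By Cauchy–Schwarz, the $j$-th derivative of $h_i$ has norm at most $d_i^{\,j}\|h_i\|$ on the unit ball. Hence for $\|z\|\le1$,

$$\|\hat h(z)\|\le\|h\|,\qquad \|\hat h'(z)\|\le D^{1/2}\|h\|,\qquad \|\hat h''(z)\|\le L\|h\|. \tag{1}$$

Let $s(A)$ be the least of the $n$ singular values of an $n\times n$ or $n\times(n+1)$ matrix $A$. It is 1-Lipschitz for the operator norm. For $x\in\mathbb P^n$ define $s(h,x)=s(\hat h'(x))$, using any unit representative of $x$. Two points $x,y\in\mathbb P^n$ have unit representatives within $\sqrt2\,d_P(x,y)$ of each other. So for $\|p\|,\|q\|\le1$, (1) gives

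$$s(p,x)\le D^{1/2},\qquad |s(q,y)-s(p,x)|\le\sqrt2\,L\,d_P(x,y)+D^{1/2}\|q-p\|. \tag{2}$$

At a zero $\zeta$, Euler's identity gives $\hat h'(\zeta)\zeta=0$. Thus $s(h,\zeta)$ is the least singular value of $\hat h'(\zeta)|_{\zeta^\perp}$. In the notation of Bez IV it equals $\|h\|/\mu_{\rm norm}(h,\zeta)$. Define

$$\rho(h)=\min_{h(\zeta)=0}s(h,\zeta),$$

so that $\rho(\lambda h)=|\lambda|\rho(h)$. Call a list $X=(x_1,\dots,x_{\mathcal D})$ *accurate for $h$* if $\rho(h)>0$ and the zeros of $h$ can be numbered so that

$$d_P(x_j,\zeta_j)\le \frac{s(h,\zeta_j)}{16L},\qquad j=1,\dots,\mathcal D.$$

**Proposition 1.** *Let $\|p\|,\|q\|\le1$, let $X$ be accurate for $p$, and suppose*

$$\|q-p\|\le\frac{\rho(p)^2}{20L}.$$

*Then $\mathcal N_q(X)$ is defined and accurate for $q$, and $\rho(q)\ge\rho(p)/2$.*

We need one lemma.

**Lemma 1.** *Let $\|h\|\le1$, $h(\zeta)=0$ and $s=s(h,\zeta)>0$. If $e=d_P(x,\zeta)\le s/(4L)$, then $\mathcal N_h(x)$ is defined and*

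$$d_P(\mathcal N_h(x),\zeta)\le Le^2/s\le e/4 .$$

*Moreover $x$ is an approximate zero of $h$ with associated zero $\zeta$.*

*Proof.* By (2), $e\le\frac14$. Take $\|\zeta\|=1$, and represent $x$ by the orthogonal projection of $\zeta$ on the line $x$. Then $\zeta=x+v$ with $v\perp x$ and $\|v\|=e$, and the segment from $x$ to $\zeta$ lies in the unit ball.

Let $A=\hat h'(x)|_{x^\perp}$. For $w\perp x$ we have $|\langle w,\zeta\rangle|=|\langle w,v\rangle|\le e\|w\|$, so the component of $w$ in $\zeta^\perp$ has norm at least $(1-e)\|w\|$. By (1),

$$\|Aw\|\ge\|\hat h'(\zeta)w\|-Le\|w\|\ge\big(s(1-e)-Le\big)\|w\|\ge\tfrac s2\|w\| .$$

Since $\hat h(x+v)=0$, Taylor's formula gives $\|\hat h(x)+Av\|\le Le^2/2$. Therefore

$$d_P(\mathcal N_h(x),\zeta)\le\|\zeta-\mathcal N_h(x)\|=\|A^{-1}(\hat h(x)+Av)\|\le Le^2/s .$$

By induction the errors $e_m=d_P(x_m,\zeta)$ of the iterates satisfy $e_m\le4^{1-2^m}e_0$. Also $d_P(x_{m+1},x_m)\le\frac54e_m$ and $d_P(x_1,x_0)\ge\frac34e_0$. As $\frac53\,4^{1-2^m}\le2^{1-2^m}$ for $m\ge1$, both inequalities of Remark (2) hold. □

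*Proof of Proposition 1.* Let $\zeta$ be a zero of $p$ of norm one, and let $x$ be the corresponding point of $X$. Put $s=s(p,\zeta)$, $r=s/(16L)$ and $A=\hat p'(\zeta)|_{\zeta^\perp}$. For $v\in\zeta^\perp$ with $\|v\|\le r$, consider the unit vector

$$z(v)=(1-\|v\|^2)^{1/2}\zeta+v .$$

We have $\|z(v)-\zeta\|^2\le2r^2$ and $\hat p'(\zeta)(z(v)-\zeta)=Av$. By (1) and Taylor's formula,

$$\|\hat q(z(v))-Av\|\le\|q-p\|+Lr^2\le\Big(\frac1{20}+\frac1{256}\Big)\frac{s^2}{L}\le sr .$$

So $v\mapsto v-A^{-1}\hat q(z(v))$ maps the ball $\|v\|\le r$ to itself. By Brouwer's theorem it has a fixed point, which gives a zero $\xi$ of $q$ with $d_P(\xi,\zeta)\le r$. Since $D^{1/2}s\le L$, (2) yields

$$s(q,\xi)\ge s-\frac{\sqrt2\,s}{16}-\frac s{20}\ge\frac s2 .$$

Hence $d_P(x,\xi)\le2r\le s(q,\xi)/(4L)$, and Lemma 1 gives $d_P(\mathcal N_q(x),\xi)\le s(q,\xi)/(16L)$.

By Lemma 1 again, Newton's method for $p$ converges from $\xi$ to $\zeta$. So distinct zeros $\zeta$ give distinct zeros $\xi$. We have found $\mathcal D$ nondegenerate zeros of $q$, and by Bezout's theorem there are no others. □

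## 3. The Distribution of $\rho$.

**Proposition 2.** *If $h$ is uniform on $S$ and $\varepsilon>0$, then $\Pr\{\rho(h)<\varepsilon\}\le4n^3N^2\mathcal D\,\varepsilon^4$.*

A *standard Gaussian* vector has independent orthonormal coordinates, each with density $\pi^{-1}e^{-|w|^2}$. For a unit vector $\zeta$, let $G_\zeta=G_\zeta(h)$ be the matrix of $\hat h'(\zeta)|_{\zeta^\perp}$ in an orthonormal basis. At $\zeta_0=(1,0,\dots,0)$,

$$h_i(z)=h_i(\zeta_0)\,z_0^{d_i}+\sum_{j=1}^n (G_{\zeta_0})_{ij}\,d_i^{1/2}z_0^{d_i-1}z_j+\cdots .$$

So the entries of $h(\zeta_0)$ and $G_{\zeta_0}$ are among the coordinates of $h$ in an orthonormal basis. By unitary invariance the same holds at every $\zeta$.

We write $E[Y;\mathcal E]$ for the expectation of $Y$ times the indicator of the event $\mathcal E$. The next lemma is the Kac–Rice formula. Theorem A uses only the case $m=0$, $b=1$.

**Lemma 2.** *Let $h=m+bf_0$, where $m\in\mathcal H_{(d)}$ and $b>0$ are fixed and $f_0$ is standard Gaussian. Let $\varphi(\zeta)$ be the density of $\hat h(\zeta)$ at $0$. Then $\rho(h)>0$ almost surely, and for $0<\varepsilon\le\infty$,*

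$$E\,\#\{\zeta: h(\zeta)=0,\ s(h,\zeta)<\varepsilon\}=\int_{\mathbb P^n}\varphi(\zeta)\,E\big[|\det G_\zeta|^2;\ s(G_\zeta)<\varepsilon\big]\,d\zeta ,$$

*where $d\zeta$ is the Fubini–Study volume.*

*Proof.* In the chart $y\mapsto(1:y)$ write $\hat h(1,y)=a-R(y)$ with $R(0)=0$. The constant term $a$ is independent of $R$ and has a bounded continuous density $\psi$. The zeros in the chart are the points of $R^{-1}(a)$. By Sard's theorem they are almost surely nondegenerate. Since $n+1$ such charts cover $\mathbb P^n$, the first assertion follows.

Let $\nu(U)$ be the expected number of zeros in a Borel set $U$ with $s(h,\zeta)<\varepsilon$. Suppose $U$ lies in the chart. Fix $R$, integrate over $a$, and substitute $a=R(y)$, whose real Jacobian is $|\det R'(y)|^2$. The change of variables formula, with preimages counted, gives

$$\nu(U)=\int_U E\big[\psi(R(y))\,|\det R'(y)|^2;\ s(h_y,(1:y))<\varepsilon\big]\,dy ,$$

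where $h_y$ is $h$ with $a$ replaced by $R(y)$. In particular $\nu$ is absolutely continuous.

Now $R'(0)=-G_{\zeta_0}$, and $s(G_{\zeta_0})\ne\varepsilon$ almost surely. By dominated convergence, as $y\to0$ the integrand tends to

$$\varphi(\zeta_0)\,E\big[|\det G_{\zeta_0}|^2;\ s(G_{\zeta_0})<\varepsilon\big].$$

As $dy$ and $d\zeta$ agree at $\zeta_0$, this is the derivative of $\nu$ with respect to $d\zeta$ there. A unitary change of variables moves any point to $\zeta_0$ and alters only $m$. Lebesgue's differentiation theorem finishes the proof. □

*Proof of Proposition 2.* First let $h$ be as in Lemma 2. Let $\delta_i$ be the distance from the $i$-th row of $G_\zeta$ to the span of the other rows, and let $V_i$ be the Gram determinant of those other rows ($V_1=1$ if $n=1$). Then $|\det G_\zeta|^2=V_i\delta_i^2$.

The $i$-th column of $G_\zeta^{-1}$ has norm $1/\delta_i$, so $s(G_\zeta)^{-2}\le\sum_i\delta_i^{-2}$. Thus $s(G_\zeta)<\varepsilon$ forces $\delta_i^2<n\varepsilon^2$ for some $i$. By Lemma 2,

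$$\Pr\{\rho(h)<\varepsilon\}\le\sum_{i=1}^n\int_{\mathbb P^n}\varphi(\zeta)\,E\big[V_i\delta_i^2;\ \delta_i^2<n\varepsilon^2\big]\,d\zeta . \tag{3}$$

Now let $h$ be standard Gaussian. Given the other rows, $\delta_i$ is the modulus of a standard Gaussian number. So $\delta_i^2$ is independent of $V_i$ and has density $e^{-x}$ on $x>0$. Lemma 2 with $\varepsilon=\infty$ and Bezout's theorem give

$$\int_{\mathbb P^n}\varphi(\zeta)\,E[V_i]\,d\zeta=\mathcal D . \tag{4}$$

Hence (3) becomes

$$\Pr\{\rho(h)<\varepsilon\}\le n\mathcal D\int_0^{n\varepsilon^2}xe^{-x}dx\le\tfrac12n^3\mathcal D\,\varepsilon^4 .$$

Finally, $h/\|h\|$ is uniform on $S$ and independent of $\|h\|$, and $\Pr\{\|h\|^2\le2N\}\ge\frac12$ by Markov's inequality. So

$$\tfrac12\Pr\{\rho(h/\|h\|)<\varepsilon\}\le\Pr\{\rho(h)<\sqrt{2N}\,\varepsilon\}\le2n^3N^2\mathcal D\,\varepsilon^4 .\qquad\square$$

## 4. Proof of Theorem A.

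Choose $g$ uniformly on $S$, independently of the input. Since $\langle f,g\rangle\ge0$, we have

$$\|f-g\|\le\sqrt2,\qquad \tfrac12\le\|f_t\|^2\le1 .$$

The law of the pair $(f,g)$ is invariant under the full unitary group of $\mathcal H_{(d)}$. So for each fixed $t$, the system $f_t/\|f_t\|$ is uniform on $S$.

Call an interval $[t,t+\ell]\subset[0,1]$ *long* if $\ell>\rho(f_t)^2/(50L)$. In that case $\rho(f_t/\|f_t\|)^2<100L\ell$. With $B=40000M$, Proposition 2 gives

$$\Pr\{[t,t+\ell]\text{ is long}\}\le B\ell^2 . \tag{5}$$

Both parts of the theorem come from summing (5).

*Part (b).* Suppose none of the $k$ equal intervals is long. Then $\rho(g)>0$, so the zeros of $g$ form an accurate list. Proposition 1 applies at every step. The final list is therefore accurate for $f$, and the algorithm succeeds by Lemma 1.

By (5), the probability that some interval is long is at most $k\cdot B/k^2\le1-\sigma$. By Fubini's theorem the same bound holds for some fixed $g$.

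*Part (a).* The *halving rule* starts with the interval $[0,1]$ and the list $X$ of zeros of $g$. To treat an interval $[t,t+\ell]$, compute $\tilde\rho=\min_{x\in X}s(f_t,x)$.

- If $\ell\le\tilde\rho^2/(40L)$, replace $X$ by $\mathcal N_{f_{t+\ell}}(X)$.
- Otherwise treat the left half of the interval, and then the right half.

If $X$ is accurate for $f_t$, then (2) gives $0.9\,\rho(f_t)\le\tilde\rho\le1.1\,\rho(f_t)$. In the first case, therefore,

$$\|f_{t+\ell}-f_t\|\le\sqrt2\,\ell\le\frac{\rho(f_t)^2}{20L},$$

and Proposition 1 keeps the list accurate. In the second case the interval is long.

Let $\Lambda$ be the number of long dyadic intervals in $[0,1]$. If $\Lambda$ is finite, then $\rho(g)>0$ and the initial list is accurate. The rule then halves at most $\Lambda$ intervals, so it succeeds in at most $1+\Lambda$ Newton steps. There are $2^j$ dyadic intervals of length $2^{-j}$, so by (5),

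$$E[1+\Lambda]\le1+\sum_{j\ge0}\min(2^j,\,B2^{-j})\le4\sqrt B=800\sqrt M .$$

Here the terms with $2^j\le\sqrt B$ add up to at most $2\sqrt B-1$, and the others to at most $2\sqrt B$.

Fix a $g$ for which the mean of $1+\Lambda$ over the input is at most $800\sqrt M$. Markov's inequality now gives (a) for every $\sigma$. □

## 5. An Extension: Proof of Theorem B.

Let $f_0$ be standard Gaussian. For $g_0\in\mathcal H_{(d)}$ put $h_\theta=g_0\cos\theta+f_0\sin\theta$.

**Lemma 3.** *There is a $g_0$ with $0<\|g_0\|^2\le3N$ such that, for all $\varepsilon>0$,*

$$\int_0^{\pi/2}\Pr\{\rho(h_\theta)<\varepsilon\}\,d\theta\le42\,n^3\mathcal D\,\varepsilon^4 .$$

*Proof.* For a standard Gaussian number $w$, and for $m\in\mathbb C$ and $b,\tau>0$, we claim that

$$P:=\Pr\{|m+bw|^2<\tau\}\le\frac{5\tau}{b^2+|m|^2}. \tag{6}$$

The density of $bw$ at $y$ is at most $1/(\pi(b^2+|y|^2))$, and we integrate it over a disc of area $\pi\tau$. So $b^2P\le\tau$. Also $|m|^2P\le4\tau$: this is trivial if $|m|^2\le4\tau$, and otherwise $|y|\ge|m|/2$ on the disc. Adding the two bounds gives (6).

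Fix $g_0$ and $0<\theta<\pi/2$, and apply (3) to $h_\theta$. Take a unit normal to the rows of $G_\zeta(h_\theta)$ other than the $i$-th. Let $u$ and $w$ be the components along it of the $i$-th rows of $G_\zeta(g_0)$ and $G_\zeta(f_0)$, so that $\delta_i=|u\cos\theta+w\sin\theta|$. Given the other rows, $V_i$ and $u$ are fixed and $w$ is standard Gaussian. So (6) with $\tau=n\varepsilon^2$ gives $\Pr\{\rho(h_\theta)<\varepsilon\}\le\varepsilon^4\,W(g_0,\theta)$, where

$$W(g_0,\theta)=5n^2\sum_{i=1}^n\int_{\mathbb P^n}\varphi(\zeta)\,E\Big[\frac{V_i}{\sin^2\theta+|u|^2\cos^2\theta}\Big]d\zeta$$

does not depend on $\varepsilon$.

Now let $g_0$ be standard Gaussian and independent of $f_0$. Then $h_\theta$ and $u$ are standard Gaussian. The number $\varphi(\zeta)$ depends only on $g_0(\zeta)$, and its mean is the corresponding density for a standard Gaussian system. Moreover $\varphi(\zeta)$, $V_i$ and $u$ are independent. By (4),

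$$E\int_0^{\pi/2}W\,d\theta=5n^3\mathcal D\;E\int_0^{\pi/2}\frac{d\theta}{\sin^2\theta+|u|^2\cos^2\theta}=5n^3\mathcal D\;E\,\frac{\pi}{2|u|}\le14\,n^3\mathcal D,$$

since $E|u|^{-1}=\sqrt\pi$. Each of the inequalities $\int W\,d\theta\le42n^3\mathcal D$ and $\|g_0\|^2\le3N$ thus fails with probability at most $\frac13$. Some nonzero $g_0$ satisfies both. □

The rest of the argument uses an observation from Bez IV: an ill-conditioned system lies in a whole arc of ill-conditioned systems.

*Proof of Theorem B.* We may assume $k\ge10^7$. Take $g_0$ from Lemma 3, and put $g=g_0/\|g_0\|$ and $f=f_0/\|f_0\|$. Since $\|f-g\|\le2$, Proposition 1 still gives success when none of the $k$ intervals is long.

Suppose that $\|f_0\|^2\le2N$ and that $[t,t+1/k]$ is long. Put $p_\theta=h_\theta/\sqrt{5N}$. By Cauchy–Schwarz, $p_\theta$ and its derivative in $\theta$ have norm at most one. We can write $f_t=\lambda p_{\theta_0}$ with $\theta_0\in[0,\pi/2]$ and

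$$\lambda^2=5N\Big(\frac{(1-t)^2}{\|g_0\|^2}+\frac{t^2}{\|f_0\|^2}\Big)\ge1 .$$

Hence $\rho(p_{\theta_0})^2<50L/k$.

It follows that $\rho(p_\theta)^2<200L/k$ whenever $|\theta-\theta_0|\le10/k$. Otherwise Proposition 1, with $p=p_\theta$ and $q=p_{\theta_0}$, would give $\rho(p_{\theta_0})^2\ge50L/k$. So $\rho(h_\theta)^2<1000NL/k$ on a subset of $[0,\pi/2]$ of length at least $10/k$. By Lemma 3 and Markov's inequality, this has probability at most

$$\frac k{10}\cdot42\,n^3\mathcal D\Big(\frac{1000NL}{k}\Big)^2=4.2\cdot10^6\,\frac Mk .$$

The event $\|f_0\|^2\le2N$ is independent of $f$ and has probability at least $\frac12$. Therefore the algorithm fails with probability at most $8.4\cdot10^6M/k$. □
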